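# A Short Proof of the 9/5 Bound for Unsplittable Flows in Clos Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a three-stage Clos network with unit-capacity links and full bisection bandwidth, in which each server sends or receives at most one unit of demand. Ferreira, Atre, Sherry, Dinitz, and Sobrinho proved that unsplittable flows can be routed through such a network, in polynomial time, with congestion at most $9/5$ and within a factor $9/5$ of the minimum. Their algorithm uses a threshold-based admission procedure to divide the flows between a matching phase and a greedy phase, and much of their proof is devoted to that procedure. Is the procedure needed?

We show that it is not. It suffices to route *all* flows with the classical Melen–Turner algorithm, and then to re-route each flow greedily, once, *from the lightest to the heaviest*. This algorithm has no parameters and computes no estimate of the optimum. Both guarantees follow from a single invariant, and the only outside result used is Kőnig's edge-coloring theorem.

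## 1 Introduction

Data-centers commonly connect their top-of-rack (ToR) switches through a layer of middle switches, forming a *Clos network* [Clo53]. An *unsplittable* flow must cross this layer at a single middle switch, and a routing is judged by its *congestion*, the largest total demand that it places on a link.

Two natural algorithms address this problem. The *Melen–Turner algorithm* [MT89] sorts the flows at each ToR switch, cuts them into blocks, and spreads each block over the middle switches. The *Sorted Greedy algorithm* [AFRR+10] places the flows, heaviest first, on least congested paths. Neither beats a factor of $2$ in the worst case. Ferreira, Atre, Sherry, Dinitz, and Sobrinho [FAS+25] combined the two to obtain $9/5$, both as a bound on congestion (when each server handles at most one unit of demand) and as an approximation factor.

The delicate part of their combination is deciding which flows go to which algorithm. A flow can safely be left to the greedy phase if it is small and the links at one of its ToR switches are fairly evenly loaded. The matching phase supplies this even load. However, a flow withheld from the matching phase on account of one of its switches is also missing at the other, where it may have been needed to even out the load. In [FAS+25], this interaction is handled by an admission procedure that tests each flow against thresholds at both of its switches. This leads to two questions:

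**(Q1) Can the factor $9/5$ be reached without selecting flows, and without any threshold?**

**(Q2) Does one short argument then give both the congestion bound and the approximation factor?**

## 2 Summary of Results

We answer both questions affirmatively, giving a simpler proof of the main theorem of [FAS+25] (Theorem 2.1 there) with the same hypotheses and the same constant.

**Main Result - A Simpler Routing Algorithm.** Phase 1 runs the Melen–Turner algorithm, unchanged, on all flows. Phase 2 visits the flows from the lightest to the heaviest, takes each one off its path, and puts it on a least congested path.

**Theorem 2.1.** *Consider the Clos network $C_{N,R}$ and a set of flows whose total demand at each server is at most $1$. The algorithm above is deterministic, runs in polynomial time, and finds a routing whose congestion is at most $9/5$ and at most $9/5$ times the minimum congestion.*

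The order of Phase 2 does the work of the admission procedure. When the turn of a flow comes, no heavier flow has moved, so the even load that the heavier flows received in Phase 1 is intact at every switch. Moreover, if the flow is on an overloaded link, then all lighter flows have already left that link. The overload is therefore due to the flow and its predecessors alone, which forces the flow to be small and its switch to be evenly loaded. Averaging over the middle switches then finds room for it.

### 2.1 Roadmap

We fix notation in §3. The algorithm and the complete proof are in §4. In §5, we say which ingredients come from earlier work, and §6 closes with open questions.

## 3 Problem Setting

The model is that of [FAS+25], in a notation that treats input and output switches alike.

### 3.1 Clos Networks

The network $C_{N,R}$ has $R$ input ToR switches, $R$ output ToR switches, and $N$ middle switches, the latter indexed by $[N]=\{1,\dots,N\}$. Each input switch hosts $N$ source servers, and each output switch hosts $N$ destination servers. Every ToR switch $u$ is joined to every middle switch $m$ by a unit-capacity *link* $(u,m)$. Only these links count towards congestion.

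### 3.2 Minimum Congestion Routing

An instance consists of $C_{N,R}$ and a finite set $\mathcal F$ of flows. A flow $f$ has a source server, a destination server, and a rational demand $\mathrm{dem}(f)>0$. The demands at any one server sum to at most $1$. The *ends* of $f$ are the input switch and the output switch hosting its servers, and $\mathcal F_u$ is the set of flows that have $u$ as an end.

A *routing* is a map $r:\mathcal F\to[N]$. Under $r$, a flow $f$ with ends $u$ and $v$ is carried by the links $(u,r(f))$ and $(v,r(f))$. The congestion $c(u,m)$ of a link is the total demand that it carries, and the congestion of $r$ is $\max_{u,m}c(u,m)$. We write $OPT$ for the least congestion of any routing.

We rely on one classical result.

**Theorem 3.1 (Kőnig [Kőn16]).** *The edges of a bipartite multigraph of maximum degree at most $N$ can be colored, in polynomial time, with $N$ colors so that edges sharing a vertex receive different colors.*

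The standard proof colors the edges one at a time. For a new edge $xy$, choose a color $\alpha$ missing at $x$ and a color $\beta$ missing at $y$. If $\alpha$ is present at $y$, exchange the two colors along the maximal $\alpha/\beta$ path starting at $y$. This path enters the side of $x$ only through edges of color $\alpha$, so it avoids $x$. Now $xy$ can be colored $\alpha$.

## 4 A Simpler Routing Algorithm

The algorithm is described in §4.1, and its guarantee is proved in §4.2.

### 4.1 Designing the Algorithm

> **Algorithm 1.** The input is a set $\mathcal F$ of flows in $C_{N,R}$. Throughout, $c(u,m)$ is the current congestion of link $(u,m)$.
>
> *Phase 1:*
> 1. Index the flows so that $\mathrm{dem}(f_1)\ge\dots\ge\mathrm{dem}(f_n)$.
> 2. For each ToR switch $u$, list $\mathcal F_u$ by increasing index, and cut the list into consecutive *blocks* of $N$ flows. The last block may be shorter.
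> 3. Find a routing $r$ in which the flows of each block use distinct middle switches.
>
> *Phase 2:*
>
> 4. For $t=n,n-1,\dots,1$, *re-route* $f_t$: remove it from its two links, and assign it to a middle switch $m$ minimizing $\max\{c(u,m),c(v,m)\}$, where $u$ and $v$ are its ends.
> 5. Return $r$.

#### 4.1.1 Phase 1

This phase is the Melen–Turner algorithm. To carry out line 3, take one vertex per block, and let each flow be an edge between its block at its input switch and its block at its output switch. The resulting multigraph is bipartite and has maximum degree at most $N$, so Theorem 3.1 provides the routing, with colors as middle switches. In particular, *a full block of $u$ places exactly one flow on each link of $u$.*

#### 4.1.2 Phase 2

This phase compares $N$ paths per flow, so the whole algorithm runs in polynomial time. Ties may be broken by any rule. A flow counts as re-routed once its iteration is over, even if it returned to the same path.

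For example, take $N=3$, with one flow of demand $1$ and eight flows of demand $1/4$ between the same two ToR switches. Phase 1 loads the three paths with $3/2$, $3/4$, and $3/4$. In Phase 2, the two light flows that share a path with the heavy flow leave it, and every path ends with load $1$.

### 4.2 Analyzing the Algorithm

Let
$$B:=\min\{OPT,\,1\}.$$
This quantity appears only in the analysis. Both bounds of Theorem 2.1 are contained in the following statement.

**Theorem 4.1.** *On every instance as defined in §3.2, the routing returned by Algorithm 1 has congestion at most $\frac95B$.*

**Preliminaries to the proof of Theorem 4.1.** We need two facts about $B$.

**Lemma 4.2.** *For every ToR switch $u$:*

**(B1)** *The flows in $\mathcal F_u$ have total demand at most $NB$.*

**(B2)** *Every flow in the $k$-th block of $u$ has demand at most $B/k$.*

*Proof.* The set $\mathcal F_u$ can be divided into $N$ parts, each of total demand at most $B$: divide it by server if $B=1$, and by middle switch in an optimal routing if $B=OPT$. This gives (B1). If $f$ lies in the $k$-th block, then at least $(k-1)N+1$ flows of $\mathcal F_u$ have demand at least $\mathrm{dem}(f)$. Some part contains $k$ of them, which gives (B2). ∎

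**Proof of Theorem 4.1.** Call a link *overloaded* if its congestion exceeds $\frac95B$. We show that each iteration of Phase 2 preserves the following invariant.

> **Invariant.** No overloaded link carries a re-routed flow.

The invariant is vacuous at the start of Phase 2. At the end every flow has been re-routed, so it says that no link is overloaded, which is the theorem.

Consider the iteration that re-routes $f=f_t$. It suffices to find *some* middle switch at which $f$ *fits*, meaning that neither link of $f$ is overloaded once $f$ is put there. Indeed, $f$ then also fits at the middle switch chosen in line 4, and no other link gains a flow, so the invariant survives.

If neither link of $f$ is overloaded at the start of the iteration, then $f$ fits where it is. So suppose that $f$ is on an overloaded link $(u,m_0)$. Let $v$ be the other end of $f$, and let $f$ lie in the $k$-th block of $u$.

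The flows not yet re-routed are $f_1,\dots,f_t$, and they are still where Phase 1 put them. At $u$, they form the full blocks $1,\dots,k-1$ and an initial part of block $k$. By the invariant, $(u,m_0)$ carries only such flows. It therefore carries exactly one flow from each of the blocks $1,\dots,k$, and nothing else. Writing $a_j$ for the demand of its flow from block $j$, we have
$$a_1+\dots+a_k>\tfrac95B,\qquad a_k=\mathrm{dem}(f),\qquad a_j\le B/j\ \text{ by (B2)}.$$

Since $1+\frac12<\frac95$, we must have $k\ge3$, and so
$$\mathrm{dem}(f)\le\tfrac13B. \tag{1}$$

Now remove $f$, and let $c$ denote the resulting congestions. Every link of $u$ still carries a flow from each block $j\le k-1$. Since the blocks are sorted, that flow has demand at least $a_{j+1}$. Hence
$$c(u,m)\ \ge\ a_2+\dots+a_k\ >\ \tfrac95B-a_1\ \ge\ \tfrac45B\qquad\text{for all } m\in[N]. \tag{2}$$

By (B1), each of $c(u,m)$ and $c(v,m)$ averages at most $B$ over $m\in[N]$. So some $m$ satisfies
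$$7\,c(u,m)+3\,c(v,m)\le10B.$$
For this $m$, using first $c(v,m)\ge0$ and then (2), we get
$$c(u,m)\le\tfrac{10}{7}B<\tfrac{22}{15}B\qquad\text{and}\qquad c(v,m)<\tfrac13\left(10-\tfrac{28}{5}\right)B=\tfrac{22}{15}B.$$
Since $\frac{22}{15}+\frac13=\frac95$, inequality (1) shows that $f$ fits at $m$. ∎

## 5 Related Work

**The original proof.** The theorem is due to Ferreira et al. [FAS+25], whose proof is the only earlier one that we know. We take from them the plan of following Melen–Turner with a greedy phase, the pigeonhole bound (B2), and the observation that a flow satisfying bounds like (1) and (2) can be placed greedily. The comparison of consecutive blocks in (2) also appears in their analysis, and our weighted average is a linear form of their count of congested links.

What is new is the way in which (1) and (2) are secured. Their algorithm computes a lower bound on $OPT$ and builds, flow by flow, a maximal subset satisfying three properties (their P1–P3). The admission test has two parameters, and it exempts the first two blocks of a switch because the lower bound may be smaller than $OPT$. Three further properties of the subset are then derived (their Lemma 4.2), the two phases are bounded separately, and the analysis is finally adapted to give the absolute bound. Routing every flow and re-routing from the lightest upwards removes the subset, the test, the parameters, and the computed lower bound. It also removes the need for any bound on the congestion of Phase 1. Inequalities (1) and (2) are instead read off a single overloaded link.

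**Re-routing by local search.** Moving one flow at a time to a better path is a standard local-search step, and Chiesa, Kindler, and Schapira [CKS17] use it in folded Clos networks. According to [FAS+25], their algorithm has approximation factor $3$ in the present model. Algorithm 1 differs in prescribing both the starting routing and the order of the moves, and it makes only one pass.

**Weighted bipartite edge coloring.** A companion problem keeps the congestion at most $1$ and minimizes the number of middle switches [MT89, CG07]. The method of coloring a selected subgraph by Kőnig's theorem and inserting the other edges greedily is used there by Feige and Singh [FS08] and by Khan and Singh [KS15], and the latter work inspired [FAS+25]. Gajjala and Khan [GK26] recently obtained asymptotically stronger bounds for that problem. These results add middle switches, whereas here their number is fixed, and we use none of them.

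## 6 Discussion and Open Questions

One greedy pass, made in the right order, lowers the worst case of the Melen–Turner algorithm from $2$ to at most $9/5$. The proof uses $B$ only through Lemma 4.2. It therefore gives congestion at most $\frac95B$ for any $B$ such that the flows at each ToR switch, considered separately, can be packed into $N$ bins of size $B$.

We do not address the gap between $9/5$ and the lower bounds of $3/2$ in [FAS+25], which hold for worst-case congestion and, unless $P=NP$, for polynomial-time approximation. Since Algorithm 1 does not mention the constant $9/5$, a sharper analysis would apply to it unchanged. What is its exact worst case? Further passes of Phase 2 cannot increase the congestion, because a flow may always return to its path. Do they improve the guarantee?
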